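# Resilience Beyond the Star: Virtual Clients and a Two-Thirds Law for Gossip under Arbitrary Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSWE (Xiang et al., 2026) copes with intermittent clients by letting its server count as $k$ virtual clients in every average. We let any node of a general $m$-node network host virtual clients, and ask whether more links can replace them and where they should be placed. We measure the worst-case number of windows needed to mix, when each link is available at least once per window, in any order and with any number of repetitions. Without virtual clients, every network needs $\Omega((m/\log m)^{2/3})$ windows. A subdivided expander attains $O(m^{2/3})$, whereas the complete graph needs $\Omega(m)$. With $m$ virtual clients, every network needs only $O(D^2)$ windows, where the effective radius $D$ is at most the radius. This is optimal up to a constant on every tree and up to a factor $\log^2 D$ on every graph. The upper bound follows from a Cheeger-type inequality that holds for every schedule. It yields a non-convex learning algorithm with linear speedup and one stored model per node.

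## 1 Introduction

Devices in federated learning come and go at times that the system does not control. FedSWE addresses this with three ingredients. A returning client multiplies its update by the length of its absence. The available clients average their models through the server. The server enters this average with weight $k$, as if it hosted $k$ virtual clients without data.

Xiang et al. (2026) show that $k=0$ can fail. Their experiments favor $k$ of the order of the number of clients, a choice their bounds do not explain.

One might take virtual clients to be a remedy for the poor connectivity of a star. On a static network, equal-weight gossip already mixes in constant time on an expander. This suggests a question that, to our knowledge, has not been asked:

> *When availability is uncontrolled, can links do the work of virtual clients? If not, where in a network should the virtual clients go?*

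**Contributions.** We answer both parts in terms of a worst-case relaxation time $\chi$, defined in Section 3.

- In Section 4, we show that FedSWE with $n$ clients has $\chi\asymp(1+n/k)^2$ for all real $k\ge1$. Adding client-to-client links can force $\chi\gtrsim n$ for every $k$.
- In Section 5, we give a rule that places at most $m$ virtual clients on any network. On a star it returns $k=n$.
- In Sections 6.2 and 6.3, we prove that the rule achieves $\chi\le192D^2$, and we derive a non-convex convergence rate under correlated, non-stationary availability.
- In Section 6.4, we prove that the best network without virtual clients has $\chi=m^{2/3}$ up to a logarithmic factor. Constant $\chi$ requires one node to carry a constant fraction of all mass. We also show that our rule is near-optimal on every graph.

## 2 Related Work

### 2.1 Averaging under dynamic availability

Adaptive echoing and its auxiliary sequence are due to Xiang et al. (2024), and virtual clients to Xiang et al. (2026). For availability windows of $P>1$ rounds, the spectral gap guaranteed in the latter paper is at most $(n+k)^{2-4P}$. That paper leaves open a better bound, non-integer $k$, and correlated availability. Corollary 4 addresses all three as a special case.

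For doubly stochastic matrices with positive entries at least $\alpha$, Nedić et al. (2009) prove that $O(m^2/\alpha)$ windows suffice, and show tightness on a cycle. Liu et al. (2011) study deterministic gossip sequences. Chazelle and Karntikoon (2024) treat reversible systems, with bounds that remain polynomial in $m$ even when each round is a union of expanders.

The graph-dependent bounds we know of restrict the schedule. Charron-Bost (2020) requires connectivity in every round. Even et al. (2020) limit how often other links fire between two activations of a link. Our bound needs neither restriction, and it depends on neither $m$ nor the degrees. Our lower bound applies to every topology.

### 2.2 Weighted trees and decentralized learning

The closest work is Olesker-Taylor and Zanetti (2021). They show that a weighted breadth-first tree gives a *static* Markov chain with relaxation time $O(\mathrm{diam}^2/\varepsilon)$, if its stationary law may be $\varepsilon$-far from uniform. Our placement rule adapts their idea. A static gap does not survive arbitrary scheduling in general (Example 2), so our mixing bound needs a different proof.

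Scaling step sizes by inverse stationary weights is standard (Yuan et al., 2019). So is passing from a consensus rate to a learning rate (Koloskova et al., 2020). Relay methods use separate buffers and reach a linear dependence on the diameter (Vogels et al., 2021; Tyurin and Richtárik, 2024). They are not gossip schemes, and our lower bounds do not cover them.

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and logarithms are to base 2. For masses $w_i>0$, let $w(A)=\sum_{i\in A}w_i$ and $M=w([m])$. We write
$$\|x\|_w^2=\sum_iw_i\|x_i\|^2,\qquad \bar x=\frac1M\sum_iw_ix_i,\qquad V(x)=\sum_iw_i\|x_i-\bar x\|^2 .$$
In a rooted tree, $\mathcal T_i$ consists of $i$ and its descendants.

## 3 Problem Formulation

The $m\ge2$ nodes of a connected graph $G$ minimize $F=\frac1m\sum_iF_i$. A node without data has $F_i\equiv0$. A *design* $(H,w)$ consists of a connected spanning subgraph $H$ of $G$ and positive masses $w$. A node of mass $1+k_i$ hosts $k_i$ virtual clients, where $k_i$ may be fractional.

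In round $t$, the available links of $H$ split the nodes into connected components, called *blocks*. The mixing matrix $W^{(t)}$ replaces each value by the $w$-weighted mean of its block. On a star with unit-mass leaves and a center of mass $k$, this is the mixing step of FedSWE. A finite schedule is *covering* if every link of $H$ is available at least once.

**Definition 1.** The *relaxation time* $\chi(H,w)\in[1,\infty]$ is the least $\chi$ such that
$$V(Wx)\le(1-1/\chi)\,V(x)$$
for all $x\in\mathbb R^m$ and all products $W=W^{(T-1)}\cdots W^{(0)}$ of covering schedules.

For learning, we allow random availability. Let $\mathcal F^t$ be the history before round $t$.

**Assumption 1.** There is an integer $Q$ such that, for every link and every $t$, the link is available in at least one of the rounds $t,\dots,t+Q-1$ with probability at least $1/2$ given $\mathcal F^t$.

Availability may thus be correlated across links and rounds. The assumption of Xiang et al. (2026), with parameters $\delta$ and $P_\delta$, implies Assumption 1 with $Q=2P_\delta+\lceil1/\delta\rceil$. Indeed, any $Q$ consecutive rounds contain whole windows of total length at least $1/\delta$, and a client misses them all with probability at most $1/e$.

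## 4 Light Servers and Extra Links May Lead to Slow Mixing

Both examples start from a star with $n$ unit-mass leaves and a center of mass $k\ge1$.

**Example 1 (A light server).** Start the center at $0$ and leaf $i$ at $i+k$. Let the leaves be available one at a time, in order. After visit $i$, the center and leaf $i$ both hold $i$, and $V$ has dropped by $k(k+1)$. Initially $V\ge n(n^2-1)/12$, so $\chi\ge(n^2-1)/(12k(k+1))$. Together with Theorem 3 below, this gives
$$\chi\asymp(1+n/k)^2 .$$
Hence $k\asymp n$ is the smallest mass that makes mixing independent of the population.

**Example 2 (Extra links).** For $k=n$, Theorem 3 gives $\chi\le192$. Now also join one leaf to all the other leaves. Lemma 6 below, with $S=n$ and $R=2$, gives $\chi\gtrsim n$ for every $k$. The new links let a schedule move disagreement around almost without loss, so that each leaf meets the center only when the two nearly agree.

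## 5 Networked Weight Re-Equalization (NetSWE)

### 5.1 Mass-scaled echoing

Let $\mathcal A^t$ be the set of nodes with an available link of $H$ in round $t$. Let $\tau_i(t)$ be the last round before $t$ in which $i$ had one, or $-1$ if there is none.

> **Algorithm 1 (NetSWE).** Set $x_i^0=x^0$ for all $i$. In round $t$:
> 1. Each $i\in\mathcal A^t$ draws a sample $\xi_i^t$ and sets $x_i^{t\dagger}=x_i^t-\frac{\eta}{w_i}(t-\tau_i(t))\nabla f_i(x_i^t;\xi_i^t)$.
> 2. Every other node sets $x_i^{t\dagger}=x_i^t$.
> 3. The blocks average: $x^{t+1}=W^{(t)}x^{t\dagger}$.

On a star whose center has no data, this is FedSWE with one local step.

### 5.2 Placing the virtual clients

The *effective radius* $D$ of $G$ is the least $D\ge1$ such that some node $r$ satisfies
$$\frac1m\sum_i2^{\,d_G(r,i)/D}\le2 .$$
It is at most the radius of $G$. Let $H$ be a breadth-first tree from $r$ and let $\lambda=2^{1/D}$. Working up from the leaves, set
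$$w_i=1+(\lambda-1)\,w(\mathcal T_i\setminus\{i\}).\tag{1}$$
This is computed once and uses no information about availability. On a star, $D=1$ and the center hosts one virtual client per leaf.

Call a design a *$\kappa$-hierarchy* if $H$ has a rooted spanning tree such that every link of $H$ joins a node to one of its ancestors, and $w(\mathcal T_i)\le\kappa w_i$ for all $i$.

**Proposition 2.** *Rule (1) gives a $2D$-hierarchy with $w_i\ge1$ and $M\le2m$.*

*Proof.* We have $w(\mathcal T_i)=1+\lambda\sum_{j\text{ child of }i}w(\mathcal T_j)$, so $M=\sum_i\lambda^{d_G(r,i)}\le2m$. Also $w_i/w(\mathcal T_i)\ge1-1/\lambda\ge1/(2D)$. ∎

## 6 Convergence Analysis

### 6.1 Assumptions

The following are needed only for the learning results. Let $\Delta=F(x^0)-\inf F<\infty$.

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.** The samples are independent of one another and of the availability process. Each $\nabla f_i(x;\xi)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

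**Assumption 4.** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.

### 6.2 Information mixing on hierarchies

**Theorem 3 (Cheeger inequality for every schedule).** *Consider a $\kappa$-hierarchy with root $r$ and any finite schedule with product $W$. Let $\mathcal I$ be the set of non-root nodes whose parent link is never available. For all $x\in\mathbb R^m$,*
$$\sum_iw_i(x_i-x_r)^2\le48\kappa^2\big(V(x)-V(Wx)\big)+2\kappa\sum_{i\in\mathcal I}w_i(x_i-x_r)^2 .$$
*In particular, $\chi(H,w)\le48\kappa^2$.*

The proof is in Appendix B. The difficulty is that a schedule may equalize the ends of a link by many small steps before using it. We therefore argue level by level. Whenever a heavy node crosses a level, either much mass started near that level or much variance is dissipated there.

**Corollary 4.** *Under Assumption 1, let $B=Q\lceil\log4\kappa\rceil$. On a $\kappa$-hierarchy, every $\mathcal F^t$-measurable $x$ satisfies*
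$$\mathbb E\big[V(W^{(t+B-1)}\cdots W^{(t)}x)\mid\mathcal F^t\big]\le\Big(1-\frac1{96\kappa^2}\Big)V(x).$$

*Proof.* Each node lies in $\mathcal I$ with conditional probability at most $1/(4\kappa)$. Take expectations in Theorem 3, absorb the last term, and use $V(x)\le\sum_iw_i(x_i-x_r)^2$. For vector values, sum over coordinates. ∎

For FedSWE, $\kappa=1+n/k$. With $k=n$, it therefore contracts by a constant factor every $O(P_\delta+1/\delta)$ rounds.

### 6.3 Main convergence result

**Theorem 5.** *Suppose Assumptions 1–4 hold. Run NetSWE on a $\kappa$-hierarchy with $w_i\ge1$ and $M\le2m$, and let $\Gamma=Q\kappa^2\log4\kappa$. There is an absolute constant $c>0$ such that, for $\eta\le c/(L\Gamma\sqrt{1+\beta^2})$,*
$$\frac1{mT}\sum_{t<T}\sum_i\mathbb E\|\nabla F(x_i^t)\|^2\lesssim\frac{\Delta}{\eta T}+\frac{\eta LQ\sigma^2}{m}+\eta^2L^2\Gamma(\Gamma\zeta^2+Q\sigma^2).$$

The proof is in Appendix C. Optimizing $\eta$ gives the rate
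$$\sqrt{\frac{L\Delta Q\sigma^2}{mT}}+\Big(\frac{L\Delta(\Gamma\zeta+\sqrt{\Gamma Q}\,\sigma)}{T}\Big)^{2/3}+\frac{L\Delta\Gamma\sqrt{1+\beta^2}}{T}.$$
The first term shows linear speedup. Under rule (1), $\Gamma\lesssim QD^2\log2D$, so the other terms depend on the network only through $D$.

### 6.4 Impacts of virtual clients

#### 6.4.1 Necessity of a heavy node

**Lemma 6 (Conveyor).** *Suppose $H$ contains a rooted tree, not necessarily spanning, of total mass $S$, in which every path from the root has mass at most $R$. Then $\chi(H,w)\gtrsim S/R$.*

The proof is in Appendix D. It shows in particular that the complete graph with unit masses has $\chi\gtrsim m$.

A network of light nodes thus faces two obstacles. Long paths make diffusion slow, and short paths let a schedule run a conveyor. The two balance at the exponent $2/3$.

**Theorem 7 (Two-thirds law).**

1. *For every design, with $\Lambda=M/\max_iw_i$,*
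$$\chi(H,w)\gtrsim(\Lambda/\log2\Lambda)^{2/3}.$$
*Without virtual clients, $\Lambda=m$.*
2. *For every integer $\ell\ge1$, there is a graph $H_\ell$ with $m\asymp\ell^3$ nodes and maximum degree three such that $\chi(H_\ell,\mathbf 1)\lesssim m^{2/3}$.*

The two parts are proved in Appendices E and F. By part 1, every design with $\chi=O(1)$ has a node that carries a constant fraction of the total mass.

Slow mixing also shows up in the learning error, as Appendix G proves.

**Proposition 8.** *Let all masses be one, $2\le\chi_0<\chi(H,\mathbf 1)$, $a\in(0,1]$ and $\zeta>0$. For all large $Q$, there are scalar quadratics and a periodic schedule satisfying Assumptions 1–4 with $L=1$ and $\sigma=\beta=0$, on which NetSWE with $\eta=a/Q$ has*
$$\lim_{T\to\infty}\frac1{mT}\sum_{t<T}\sum_i|\nabla F(x_i^t)|^2\ge\tfrac19\min\{1,a\chi_0\}^2\zeta^2 .$$

For large $m$ and small $a$, the worst-case error without virtual clients is therefore $\gtrsim a^2\zeta^2(m/\log m)^{4/3}$ on every network. Under rule (1) it is $\lesssim a^2\zeta^2D^4\log^22D$.

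#### 6.4.2 Optimality of the placement

Let $\chi^*(G)$ be the infimum of $\chi(H,w)$ over all designs with $w_i\ge1$ and $M\le2m$.

**Theorem 9.** *For every connected graph $G$,*
$$\frac{D^2}{\log^22D}\lesssim\chi^*(G)\le192D^2 .$$
*Both ends are attained: $\chi^*(G)\asymp D^2$ for every tree, and $\chi^*(H_\ell)\asymp D^2/\log^22D$.*

The upper bound combines Proposition 2 and Theorem 3. The rest is proved in Appendices E and F. On any graph of radius $O(\log m)$, doubling the total mass thus lowers the best relaxation time from at least $m^{2/3-o(1)}$ to $O(\log^2m)$.

## 7 Conclusion

Under arbitrary availability, no choice of links lets equal-mass gossip match virtual clients on a network of small radius. Placing them in proportion to the mass below each node of a breadth-first tree is nearly optimal on every graph.

Our results are theoretical. The lower bounds concern fixed-mass gossip that averages whenever a link of $H$ is available, and the conveyor uses windows of $O((S/R)^2)$ rounds. They do not cover short windows or protocols that decline repeated contacts. Theorem 7 leaves a gap of $\log^{2/3}m$, and we have not treated multiple local steps.

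# Appendices

## A Useful Facts

Let $x^{t+1}=W^{(t)}x^t$ for $t<T$. We call $\mathcal E=V(x^0)-V(x^T)$ the *dissipation*.

**(F1)** Each $W^{(t)}$ is an orthogonal projection for $\|\cdot\|_w$ that fixes constants. Hence it preserves $\bar x$, and
$$\mathcal E=\|x^0\|_w^2-\|x^T\|_w^2=\sum_t\|(I-W^{(t)})x^t\|_w^2 .$$

**(F2)** If the support of $x$ has mass at most $M/2$, then $V(x)\ge\frac12\|x\|_w^2$, by Cauchy–Schwarz.

**(F3)** In Definition 1, it suffices to consider schedules with one link per round. Indeed, powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges (Halperin, 1962). So each round is a limit of repeated passes over its available links.

## B Mixing on Hierarchies (Theorem 3)

Subtracting a constant, assume $x_r=0$. Put $x^0=x$ and interpolate linearly within each round. This gives a continuous trajectory $x(s)$, $s\in[0,T]$.

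Let $p_i$ be the largest value ever taken by $i$ or one of its ancestors, so that $p_i\ge(x_i)_+$. Define
$$\nu(c)=w\{i:p_i>c\},\qquad\mu(c)=w\{i:x_i>c\},$$
$$\psi_v(s,b)=\sum_{i\in\mathcal T_v}w_i(x_i(s)-b)_+,\qquad e(b)=\psi_r(0,b)-\psi_r(T,b).$$

Fix $c>0$. Call $v$ a *top* node if it exceeds $c$ at some time and no proper ancestor ever does. The subtrees of the top nodes partition $\{i:p_i>c\}$. Hence
$$\nu(c)\le\kappa\sum_{v\text{ top}}w_v .\tag{2}$$

**Monotonicity.** We claim that $\psi_v(\cdot,b)$ is non-increasing when $v$ is top and $b\ge c$. Fix a round and a block that meets $\mathcal T_v$.

If the block lies inside $\mathcal T_v$, its contribution is convex in time during the round. By Jensen's inequality it is smallest at the end, so it is non-increasing.

Otherwise the block has a link leaving $\mathcal T_v$, and so contains a proper ancestor of $v$. Its mean is then at most $c$. Each member moves monotonically toward that mean, so each term $(x_i(s)-b)_+$ is non-increasing. This proves the claim.

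Nodes outside the top subtrees never exceed $c$. So for $b\ge c$, the nonnegative drops $\psi_v(0,b)-\psi_v(T,b)$ sum to $e(b)$ over the top nodes.

**Bounding the mass of the top nodes.** Let $\varepsilon=1/(12\kappa)$, $h=\varepsilon c$ and $b=c+h$. By continuity, each top node $v$ falls into one of three cases.

*Case 1: $v$ always stays below $b$.* Then $p_v\in(c,b]$. These nodes have total mass at most $\nu(c)-\nu(b)$.

*Case 2: $v$ always stays above $b$.* Then $v\ne r$ and $x_v>c$. Its parent never exceeds $c$, so the two are never averaged, and $v\in\mathcal I$.

*Case 3: $x_v(s)=b$ for some $s$.* We use the identity
$$(y-b+h)_++(y-b-h)_+-2(y-b)_+=(h-|y-b|)_+ .$$
Together with monotonicity, it gives
$$
\begin{aligned}
w_vh&\le\psi_v(s,b-h)+\psi_v(s,b+h)-2\psi_v(s,b)\\
&\le\psi_v(0,b-h)+\psi_v(0,b+h)-2\psi_v(T,b)\\
&\le h\,w\{i\in\mathcal T_v:c<x_i\le c+2h\}+2\big(\psi_v(0,b)-\psi_v(T,b)\big).
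\end{aligned}
$$

Inserting the three cases in (2),
$$\frac{\nu(c)}\kappa\le\nu(c)-\nu((1+\varepsilon)c)+\mu(c)-\mu((1+2\varepsilon)c)+\frac{2e((1+\varepsilon)c)}{\varepsilon c}+w\{i\in\mathcal I:x_i>c\}.$$

**Integrating over levels.** Multiply by $2c$ and integrate over $c>0$. We have
$$\int_0^\infty2c\,w\{y>\theta c\}\,dc=\theta^{-2}\|y_+\|_w^2,\qquad 2\int_0^\infty e(b)\,db=\mathcal E_+:=\|x_+\|_w^2-\|(Wx)_+\|_w^2 .$$
Since $1-(1+\varepsilon)^{-2}\le2\varepsilon$ and $1-(1+2\varepsilon)^{-2}\le4\varepsilon$,
$$\frac{\|p\|_w^2}{\kappa}\le2\varepsilon\|p\|_w^2+4\varepsilon\|x_+\|_w^2+\frac{2\mathcal E_+}{\varepsilon}+\sum_{i\in\mathcal I}w_i(x_i)_+^2 .$$
Using $\|x_+\|_w\le\|p\|_w$ and $6\varepsilon=1/(2\kappa)$, we obtain
$$\|x_+\|_w^2\le48\kappa^2\mathcal E_++2\kappa\sum_{i\in\mathcal I}w_i(x_i)_+^2 .$$
Add the same inequality for $-x$ and use (F1). For a covering schedule $\mathcal I$ is empty, which gives $\chi\le48\kappa^2$. ∎

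## C Convergence Rate (Theorem 5)

**Auxiliary sequence.** We adapt the construction of Xiang et al. (2024). Let $a_i^t=t-1-\tau_i(t)$ and $g_i^t=\nabla F_i(x_i^t)$, and set
$$z_i^t=x_i^t-\frac\eta{w_i}a_i^tg_i^t,\qquad n_i^t=\mathbf 1\{i\in\mathcal A^t\}(a_i^t+1)\big(\nabla f_i(x_i^t;\xi_i^t)-g_i^t\big).$$
Checking active and inactive nodes separately gives, with division by $w$ taken nodewise,
$$z^{t+1}=W^{(t)}\Big(z^t-\eta\,\frac{g^t+n^t}{w}\Big),\qquad\bar z^{t+1}=\bar z^t-\frac\gamma m\sum_i(g_i^t+n_i^t),\tag{3}$$
where $\gamma=\eta m/M\in[\eta/2,\eta]$.

**Unavailability statistics.** For $j\le t$, Assumption 1 gives $\mathbb P(a_i^t\ge j\mid\mathcal F^{t-j})\le2^{-\lfloor j/Q\rfloor}$. An inactive node does not move, so
$$(a_i^t)^2\|g_i^t\|^2=\sum_{j=1}^t(2j-1)\mathbf 1\{a_i^t\ge j\}\|g_i^{t-j}\|^2 .$$
Summing over each stretch between activations also gives
$$\sum_{t<T}\mathbf 1\{i\in\mathcal A^t\}(a_i^t+1)^2\le\sum_{t<T}(2a_i^t+1).$$
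Since $\sum_{j\ge1}2^{-\lfloor j/Q\rfloor}\le2Q$ and $\sum_{j\ge1}(2j-1)2^{-\lfloor j/Q\rfloor}\le8Q^2$,
$$\sum_{t<T}\mathbb E\|x_i^t-z_i^t\|^2\le8\eta^2Q^2\sum_{t<T}\mathbb E\|g_i^t\|^2,\qquad\sum_{t<T}\mathbb E\|n_i^t\|^2\le5QT\sigma^2 .\tag{4}$$

**Consensus error.** By Corollary 4, every $\mathcal F^{u+1}$-measurable $y$ satisfies
$$\mathbb EV(W^{(t-1)}\cdots W^{(u)}y)\le\theta_{t-u}^2\,\mathbb EV(y),\qquad\theta_j^2=\Big(1-\frac1{96\kappa^2}\Big)^{\lfloor(j-1)/B\rfloor}.$$
Here $\sum_j\theta_j^2\le\sum_j\theta_j\lesssim\Gamma$. Also $V(y/w)\le\sum_i\|y_i\|^2$, because $w_i\ge1$.

Unroll (3) from the constant vector $z^0$. Bound the gradient terms by Minkowski's inequality and Young's convolution inequality. Given the whole availability sequence, the noise terms are martingale differences, so their cross terms vanish. This yields
$$\sum_{t<T}\mathbb EV(z^t)\lesssim\eta^2\Gamma^2\sum_{t<T}\sum_i\mathbb E\|g_i^t\|^2+\eta^2\Gamma mQT\sigma^2 .\tag{5}$$

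Let $\mathsf C$, $\mathsf G$ and $\mathsf N$ be the averages over $i$ and $t<T$ of $\mathbb E\|x_i^t-\bar z^t\|^2$, $\mathbb E\|g_i^t\|^2$ and $\mathbb E\|\nabla F(\bar z^t)\|^2$. By (4), (5) and Assumptions 2 and 4,
$$\mathsf C\lesssim\eta^2\Gamma^2\mathsf G+\eta^2\Gamma Q\sigma^2,\qquad\mathsf G\le2L^2\mathsf C+2(1+\beta^2)\mathsf N+2\zeta^2 .$$
For small enough $c$, it follows that
$$L^2\mathsf C\le\tfrac12\mathsf N+O\big(\eta^2L^2\Gamma(\Gamma\zeta^2+Q\sigma^2)\big).\tag{6}$$

**Descent.** Given $\mathcal F^t$ and $\mathcal A^t$, the $n_i^t$ are independent and centered. Let $\hat g^t=\frac1m\sum_ig_i^t$. Smoothness, (3) and $\gamma L\le1$ give
$$\mathbb EF(\bar z^{t+1})\le\mathbb EF(\bar z^t)-\frac\gamma2\mathbb E\|\nabla F(\bar z^t)\|^2+\frac\gamma2\mathbb E\|\nabla F(\bar z^t)-\hat g^t\|^2+\frac{L\gamma^2}{2m^2}\sum_i\mathbb E\|n_i^t\|^2 .$$
Telescoping and (4) give
$$\mathsf N\le\frac{2\Delta}{\gamma T}+L^2\mathsf C+\frac{5\gamma LQ\sigma^2}{m}.$$
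The quantity in the theorem is at most $2\mathsf N+2L^2\mathsf C$. Combining with (6) finishes the proof. ∎

## D The Conveyor (Lemma 6)

Sequences of averages can approximate permutations. This is the principle of counter-current heat exchange; see also Czartowski et al. (2023). We use the following quantitative form.

**Lemma 10 (Shadowing).** *Suppose $W^{(t)}y^t=W^{(t)}y^{t+1}$ for all $t<T$. Then the trajectory started at $x^0=y^0$ satisfies*
$$\mathcal E\le2\sum_{t<T}\Big(\|(I-W^{(t)})y^t\|_w^2+\|(I-W^{(t)})y^{t+1}\|_w^2\Big).$$

*Proof.* Let $e^t=x^t-y^t$. Then $e^{t+1}=W^{(t)}e^t-(I-W^{(t)})y^{t+1}$, and the two terms are orthogonal. Hence
$$\|e^{t+1}\|_w^2=\|e^t\|_w^2-\|(I-W^{(t)})e^t\|_w^2+\|(I-W^{(t)})y^{t+1}\|_w^2 .$$
As $e^0=0$, summing gives $\sum_t\|(I-W^{(t)})e^t\|_w^2\le\sum_t\|(I-W^{(t)})y^{t+1}\|_w^2$. Now apply (F1) to $x^t=y^t+e^t$. ∎

We turn to Lemma 6. Since $\chi\ge1$, we may assume $S\ge20R$. Every node of the tree has mass at most $R$.

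**Layouts.** A *layout* tiles a circle of circumference $S$ with one arc of length $w_i$ for each tree node $i$. Fix a tent function on the circle with height $1$ and base $S/8$. Its slope is $16/S$ and its integral is $S/16$.

A layout defines a vector $y$. For a tree node, $y_i$ is the mean of the tent over its arc. For other nodes, $y_i=0$. The support of $y$ has mass at most $S/8+2R\le S/4$. By Cauchy–Schwarz and (F2),
$$V(y)\ge\frac12\cdot\frac{(S/16)^2}{S/4}=\frac S{128}.\tag{7}$$

A *move* takes a connected set $U$ with $w(U)\le7R$ whose arcs are consecutive, and reorders these arcs within their union. We associate with it a round whose only nontrivial block is $U$. The mean of $y$ on $U$ is unchanged, as Lemma 10 requires. Each of the two terms that the move contributes there is at most $7R(112R/S)^2\lesssim R^3/S^2$.

**Decomposing the tree.** List the nodes in depth-first preorder. Let $Z$ be the shortest prefix of mass at least $2R$. Cut the rest into consecutive chunks $K_1,\dots,K_J$ of mass less than $2R$, all but the last having mass at least $R$. Then $J\le S/R$.

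Let $A_j$ consist of the proper ancestors of the first node of $K_j$, together with those of the first node of $K_1$. Put
$$A_{J+1}=\emptyset,\qquad U_j=A_j\cup K_j,\qquad C=Z\setminus A_1 .$$
Then $w(A_j)\le2R$ and $R\le w(C)<3R$.

Every subtree is an interval of the preorder. This has three consequences:

- $A_j\cap C=\emptyset$;
- $A_{j+1}\subseteq U_j$;
- both $U_j$ and $U_j\cup C$ are closed under taking ancestors, hence connected.

**Rotating the layout.** Start from the layout $(C,A_1,K_1,\dots,K_J)$.

For $j=1,\dots,J$, use one move to turn the consecutive segment $(C,A_j,K_j)$ into $(U_j\setminus A_{j+1},C,A_{j+1})$. Keep the internal order of $C$ fixed. After these moves, $C$ is last.

Then, for $j=J,\dots,1$, use one move on $U_j$ to undo the reordering that step $j$ made among the nodes of $U_j$. The result is $(A_1,K_1,\dots,K_J,C)$.

Thus $2J$ moves rotate the whole layout by $w(C)$, and the procedure can be repeated.

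**Covering every link.** Repeat until the total rotation reaches $2S/3$. This takes at most $S/R$ repetitions. Mark the initial layout, and the first layouts at which the rotation reaches $S/3$ and $2S/3$.

The three marked rotations are pairwise more than $S/3-3R\ge S/8+R$ apart on the circle. So each node has $y_i\ne0$ in at most one marked layout. Hence every link of $H$ has $y=0$ at both ends in at least one of them.

At each marked layout, insert a round in which exactly the links with $y=0$ at both ends are available. These rounds fix $y$ and contribute nothing in Lemma 10. They make the schedule covering.

There are at most $2(S/R)^2$ moves, so $\mathcal E\lesssim R$. With (7), this gives $\chi\gtrsim S/R$. ∎

## E Lower Bounds (Theorem 7, Part 1, and Theorem 9)

Fix a design with $\chi<\infty$, and put $q=\lceil\sqrt{20\chi}\rceil$. The next lemma adapts the concentration argument of Alon and Milman (1985).

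**Lemma 11.** *Let $h:[m]\to\mathbb Z$ change by at most one along each link of $H$, and suppose $w\{h>0\}\le M/2$. Then $w\{h>jq\}\le2^{-j}w\{h>0\}$ for all integers $j\ge0$.*

*Proof.* Consider a two-round schedule. In the first round, the available links are those whose ends have $h$-values in a common pair $\{2i,2i+1\}$. In the second, use the pairs $\{2i+1,2i+2\}$. This schedule is covering.

For an integer $a\ge0$, let $x=\min\{q,(h-a)_+\}$. On every block, $x$ varies by at most one. Subtracting its minimum on each block shows that $\|(I-W^{(t)})x\|_w^2\le w\{h>a\}$ for $t=0,1$. By (F1) and the triangle inequality, $\mathcal E\le5w\{h>a\}$.

By (F2), $V(x)\ge\frac12q^2w\{h>a+q\}$. Since $V(x)\le\chi\mathcal E$, we get $w\{h>a+q\}\le\frac12w\{h>a\}$. Iterate. ∎

**Proof of Theorem 7, part 1.** Let $r$ be a heaviest node and $d(i)=d_H(r,i)$. Let $d_0$ be an integer $w$-median of $d$.

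Apply Lemma 11 to $h=d_0-d$ with $j=\lfloor\log\Lambda\rfloor$. The set $\{h>jq\}$ has mass at most $2^{-j-1}M<w_r$, so it does not contain $r$. Hence
$$d_0\le q\log\Lambda .\tag{8}$$
A breadth-first tree on $\{d\le d_0\}$ has mass at least $M/2$. Its paths from the root have mass at most $(d_0+1)w_r$. Lemma 6 gives
$$\chi\gtrsim\frac{\Lambda}{d_0+1}\gtrsim\frac{\Lambda}{\sqrt\chi\,\log2\Lambda},$$
which is the claim. ∎

**Proof of the lower bounds in Theorem 9.** Let $w_i\ge1$ and $M\le2m$. Suppose that some node $r$ and some $b\ge1$ satisfy
$$w\{i:d_H(r,i)>jb\}\le2^{-j}M\quad\text{for all integers }j\ge1.\tag{9}$$
Then
$$\sum_i2^{d_H(r,i)/(2b)}\le M\sum_{j\ge0}2^{(j+1)/2-j}\le10m .$$
By Jensen's inequality, $\frac1m\sum_i2^{d_H(r,i)/(8b)}\le10^{1/4}<2$. Since $d_G\le d_H$, we conclude that $D\le8b$.

*General graphs.* Take $r$ and $d_0$ as above. Lemma 11 with $h=d-d_0$ gives (9) with $b=d_0+q$. Part 1 of Theorem 7 implies $\log2\Lambda\lesssim\log2\chi$. By (8), $D\lesssim\sqrt\chi\log2\chi$. Hence $\chi\gtrsim D^2/\log^22D$.

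*Trees.* Here $H=G$. Choose $r$ to be a weighted centroid, so that every component $A$ of $G-r$ has mass at most $M/2$. Apply Lemma 11 to $h=d_G(r,\cdot)\mathbf 1_A$ and sum over the components. This gives (9) with $b=q$, so $\chi\gtrsim D^2$. ∎

## F The Subdivided Expander (Theorem 7, Part 2)

Take a connected cubic graph $X$ on $N=4\ell^2$ vertices in which every set $A$ with $|A|\le N/2$ has $\gtrsim|A|$ outside neighbors. Such graphs exist (Bollobás, 1988). Replace each edge by a path of $8\ell$ links, and call the result $H_\ell$. It has $m=N(12\ell-\frac12)$ nodes. We prove
$$\chi(H_\ell,\mathbf 1)\lesssim\ell^2+m/\ell\asymp m^{2/3}.$$

**Reduction to an eigenvector.** By (F3), consider a covering product $W$ of single-link rounds. Let $\rho$ be the top eigenvalue of $W^\top W$ on mean-zero vectors, with unit eigenvector $x^0$. We must bound $1/(1-\rho)$.

Run the schedule and then its reversal. Then $x^T=\rho x^0$ and $\mathcal E=1-\rho^2$. Let $c_0$ be a median of the entries of $x^0$, so that $mc_0^2\le2$. Put
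$$y_i^t=x_i^t-c_0,\qquad u_i^t=y_i^t|y_i^t|,\qquad\mathcal N=\sum_i\max_t|u_i^t|\ge1 .$$

A round that averages $i$ and $j$ dissipates $\delta=(y_i-y_j)^2/2$. It replaces $u_i$ and $u_j$ by a common value between them. That value is within $\delta/2$ of $(u_i+u_j)/2$, because $y|y|$ has a 2-Lipschitz derivative.

For a link $e=\{i,j\}$, define three quantities:

- $\alpha_e$ is $|u_i-u_j|$ just before the first activation of $e$;
- $\Phi_e$ is the sum of $|u_i-u_j|$ just before all its activations;
- $\mathcal E_e$ is the dissipation in those activations.

Let $b_e=\alpha_e+\mathcal E_e+\Phi_e/\ell^2$. Steps 1–3 show that $\mathcal N\lesssim\ell\sum_eb_e$.

**Step 1: midpoints barely move.** Fix one of the paths, and let $b$ be the sum of $b_e$ along it. Number its nodes $-4\ell,\dots,4\ell$. Link $j$ joins $j$ and $j+1$, and $g_j=|u_{j+1}-u_j|$.

Choose $\omega_j\in[0,1]$ equal to one for $|j|\le\ell$ and zero for $|j|\ge2\ell$, with second differences $O(\ell^{-2})$. Let $Y=\sum_j\omega_jg_j$. Let $\tilde Y$ be the same sum with a minus sign on the links not yet activated. Links off the path affect neither sum.

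Activating link $j$ sets $g_j$ to zero and changes each of $g_{j\pm1}$ by at most $(g_j+\delta)/2$. So it raises $Y$ by at most $O(g_j/\ell^2)+\delta$. The same bound holds for $\tilde Y$, with an extra $2\alpha_j$ at the first activation.

Since $\tilde Y^0=-Y^0$ and $\tilde Y^T\ge0$, we get $Y^0\lesssim b$. It follows that $Y^t\lesssim b$ for all $t$.

Now consider the weighted average $\sum_j\ell^{-2}(\ell-|j|)_+u_j$. It stays within $Y$ of $u_0$. Activating link $j$ changes it by at most $g_j/\ell^2+\delta$. Hence all values ever taken by the midpoint lie in an interval of length $\lesssim b$.

**Step 2: spiders are nearly constant.** The midpoints cut $H_\ell$ into $N$ three-legged *spiders*, one per vertex of $X$. Adjacent spiders share a midpoint. Let $I_s$ be the smallest interval containing every $u$-value ever taken in spider $s$.

Within a spider, a *cluster* is a component of the links activated so far. Attach an interval to each cluster. Initially, a midpoint gets its whole range from Step 1, and any other node gets its initial value. When two clusters merge, take the convex hull of their intervals.

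Each interval contains all past and present values of its cluster. Indeed, an activation inside the spider produces a value between two existing ones, and an activation outside changes only a midpoint.

When $e$ merges two clusters, their intervals are therefore at distance at most $\alpha_e$. So $|I_s|$ is at most the sum of $\alpha_e$ over the spider plus the lengths of its three midpoint ranges. Summing over spiders,
$$\sum_s|I_s|\lesssim\sum_eb_e .$$

**Step 3: expansion.** For $c>0$, let $A_c$ be the set of spiders with $I_s\subset(c,\infty)$. They cover at least $|A_c|m/N$ nodes, all with $u_i^0>0$. By the choice of $c_0$, $|A_c|\le N/2$.

Adjacent spiders have intersecting intervals, so every outside neighbor $s$ of $A_c$ has $c\in I_s$. By expansion,
$$\#\{s:\max I_s>c\}\lesssim\#\{s:c\in I_s\}.$$
Integrate over $c>0$, and argue in the same way for $c<0$. Each spider has $O(\ell)$ nodes, so
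$$\mathcal N\lesssim\ell\sum_s|I_s|\lesssim\ell\sum_eb_e .\tag{10}$$

**Step 4: bounding the $b_e$.** We have $|u_i-u_j|\le|y_i-y_j|(|y_i|+|y_j|)$, and all degrees are at most three. Cauchy–Schwarz gives $\sum_e\alpha_e\lesssim\sqrt{\mathcal E\mathcal N}$.

For $\Phi_e$ we use the Gini potential $\sum_{i<j}|u_i-u_j|$. Averaging $u_i$ and $u_j$ exactly lowers it by at least $|u_i-u_j|$. It is also $m$-Lipschitz in the $\ell_1$ norm. Hence
$$\sum_e\Phi_e\le m\|u^0-u^T\|_1+m\mathcal E .$$
Moreover, $\|y^t\|_2^2\le3$ and $\|y^0-y^T\|_2=1-\rho\le\mathcal E$. So $\|u^0-u^T\|_1\lesssim\mathcal E$ and $\sum_e\Phi_e\lesssim m\mathcal E$.

Inserting these bounds in (10),
$$\mathcal N\lesssim\ell\sqrt{\mathcal E\mathcal N}+(\ell+m/\ell)\mathcal E .$$
Therefore $1\le\mathcal N\lesssim(\ell^2+m/\ell)\mathcal E$. Since $\mathcal E\le2(1-\rho)$, the claim follows. ∎

**Proof of the last claim of Theorem 9.** A ball of radius $8\ell j$ in $H_\ell$ meets $O(2^j)$ of the $3N/2$ paths. So the mean distance from any node is $\gtrsim\ell\log2\ell$. By Jensen's inequality, $D\gtrsim\ell\log2\ell$. Hence $\chi^*(H_\ell)\lesssim\ell^2\lesssim D^2/\log^22D$. ∎

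## G Learning Error without Virtual Clients (Proposition 8)

Since $\chi_0<\chi(H,\mathbf 1)$, there is a covering product $W$ such that $W^\top W$ has a mean-zero eigenvector $u$ with eigenvalue $\rho>1-1/\chi_0\ge1/2$. Scale it so that $\frac1m\sum_iu_i^2=\zeta^2$. Let $F_i(x)=\frac12(x-u_i)^2$, so that $\nabla F(x)=x$.

Each period of $Q$ rounds consists of idle rounds, then the schedule of $W$, then its reversal. From the second period on, NetSWE applies the same affine map in every period.

Let $Q\to\infty$ with $\eta Q=a$ fixed. The factor $\eta(t-\tau_i(t))$ tends to $a$ at a node's first activation in a period, and to zero at its later ones. A node does not move before its first activation. So the period map converges to
$$x\mapsto W^\top W\big((1-a)x+au\big).$$
This is a strict contraction with fixed point $\theta u$, where
$$\theta=\frac{a\rho}{1-\rho+a\rho}>\frac{a\chi_0}{2+a\chi_0}\ge\frac13\min\{1,a\chi_0\}.$$

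For large $Q$, the period map is thus a strict contraction whose fixed point tends to $\theta u$. The models are frozen during all but a vanishing fraction of each period. So the long-run average of $\frac1m\sum_i|\nabla F(x_i^t)|^2$ exists and tends to $\theta^2\zeta^2$ as $Q\to\infty$. The strict inequality above gives the claim for all large $Q$. ∎
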